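\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\title[Martingale Averages and Asian Options]{The Joint Law of a Martingale and its
Time Averages, and Sharp Bounds for Asian Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all joint laws of the values of a martingale at finitely many dates and of
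its time averages between these dates. They are described by explicit linear
inequalities, and each of them is produced by a martingale which is constant apart from
two jumps per period. Hence the sharp model-independent bounds for continuously averaged
Asian options, with arbitrary payoff and any number of given marginals, are the values
of a static transport problem. For convex payoffs we show that a maximising model jumps
only at the start of each period. This proves a conjecture of Stebegg and extends it from
two to $n$ marginals. We also identify a minimising model for two marginals, and show
that for three marginals no finite grid of jump dates yields the lower bound in general.
\end{abstract}

\maketitle

\section{Introduction}

Quoted call prices reveal the distribution of a stock at the traded maturities, but they
leave the law of its path largely open. A path-dependent option therefore has a whole
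interval of prices which are compatible with the market. The search for the endpoints of
this interval began with Hobson's work on the lookback option \cite{Ho98}. It was later
recast as a transport problem with a martingale constraint by Beiglb\"ock,
Henry-Labord\`ere and Penkner \cite{BeHLPe13} and by Galichon, Henry-Labord\`ere and
Touzi \cite{GaHLTo14}.

For options on the maximum there is a complete description of the underlying
probabilistic object: Rogers \cite{Ro93} characterised the joint laws of the maximum and
the terminal value of a martingale. Results of this kind rely on Skorokhod embedding,
which is available because the maximum is unaffected by a change of time. The time
average does not have this invariance. For Asian options with continuous averaging,
Stebegg \cite{St14} and Cox and K\"allblad \cite{CoKa17} treated the case of one maturity.
With a second maturity the dependence between the average and the current price starts to
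matter. Here \cite{St14} gave a conjecture for the upper bound, proved it in a special
case, and found a counterexample to the natural guess for the lower bound.

This article gives the counterpart of Rogers' theorem for time averages, over any number
of periods. In one period it says that an integrable pair $(A,Z)$ has the law of the
average and the terminal value of a martingale exactly if
\[
E[Z-A]=0\qquad\text{and}\qquad E[(Z-A)\1_{A>k}]\ge 0\quad\text{for all }k.
\]
Moreover, the martingale can always be chosen to start at a random point and to make a
single binary jump. This removes continuous time from the pricing problem, whatever the
payoff and the number of maturities. It also allows us to settle the questions on
convex payoffs which were left open in \cite{St14}.

We fix the setting in the next section and then review the known bounds. Section
\ref{secgen} contains the characterisation (Theorem \ref{mainthm}) and the hedges which
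go with it. Section \ref{secconv} deals with convex payoffs. There we find a maximising
model for $n$ marginals (Theorem \ref{maxthm}) and a minimising model for two marginals
(Theorem \ref{minthm}). We finish by showing that the latter result has no analogue for
three marginals (Theorem \ref{threethm}).

\section{The Pricing Problem with Several Maturities}

Fix dates $0=t_0<t_1<\dots<t_n=T$ and put $\tau_i:=t_i-t_{i-1}$ and
$\lambda_i:=\tau_i/T$. We work with forward prices. Calls of all strikes are traded for
the maturities $t_1,\dots,t_n$, so by \cite{BrLi78} we know the laws $\mu_1,\dots,\mu_n$
of the price at these dates. We write $\preceq$ for the convex order, both for laws and
for random variables. We assume only that the $\mu_i$ have finite first moments and that
$\mu_1\preceq\dots\preceq\mu_n$. Their common mean is called $x_0$. By Strassen's theorem
\cite{St65} the set $\cM(\mu_1,\dots,\mu_n)$ of martingale laws on $\R^n$ with these
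marginals is non-empty. It is convex and weakly compact \cite{BeHLPe13}.

\begin{definition}[Model]
A \emph{model} is a martingale $(X_t)_{t\in[0,T]}$ on some filtered probability space
such that $X_0=x_0$, $X_{t_i}\sim\mu_i$ for all $i$, and the paths have left and right
limits everywhere. We set
\[
A_i:=\frac1{\tau_i}\int_{t_{i-1}}^{t_i}X_t\,dt,\qquad Z_i:=X_{t_i},\qquad
\xi:=(A_1,Z_1,\dots,A_n,Z_n).
\]
\end{definition}

As in \cite{St14}, a model may jump immediately after a maturity. This is convenient
because the bounds are then attained. We will see that models with continuous paths give
the same bounds for the usual payoffs.

Given a payoff $\Phi:\R^{2n}\to\R$, we want to find
\[
\overline D:=\sup E[\Phi(\xi)]\qquad\text{and}\qquad\underline D:=\inf E[\Phi(\xi)],
\]
where both extrema are taken over all models. The main example is a function of the
overall average
\[
\bar A:=\frac1T\int_0^TX_t\,dt=\sum_{i=1}^n\lambda_iA_i.
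\]
Floating strike options such as $(X_T-\bar A)_+$, forward starting Asian options and
portfolios of options on different averaging windows are of this form as well.

\section{A Short Overview of Known Bounds}

The classical upper bound for an Asian option couples the marginals comonotonically, see
Dhaene et al.\ \cite{DhDe02}. Lower bounds were derived by Albrecher, Mayer and Schoutens
\cite{AlMaSc08}. These bounds do not use the full force of the martingale condition and
are not sharp in general.

If the average is taken over the maturities only, the sharp bounds are discrete
martingale transport problems. For two dates, the geometry of the optimisers for a call
is described in \cite{St14}, and B\"auerle and Schmithals \cite{BaSc19} found the worst
marginals which match finitely many quotes. Numerical methods for many dates are
developed in \cite{EnKaKa24}. In continuous time there are general duality theorems
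\cite{DoSo14,GuTaTo17}, but they do not identify the optimal models.

For continuous averaging with $n=1$ and a convex payoff $\phi(\bar A)$, it is shown in
\cite{St14} that the price is largest if $X$ jumps at the beginning and smallest if it
jumps at the end. Cox and K\"allblad \cite{CoKa17} treat non-convex functions of $\bar A$
for $n=1$ by dynamic programming over measure-valued martingales. For $n=2$,
\cite[Conjecture 5.4]{St14} implies that early jumps still give the maximum, and
\cite[Theorem 5.5]{St14} confirms this for calls and $t_1=T/2$. Late jumps no longer give
the minimum \cite[Example 5.3]{St14}. We are not aware of an earlier solution of the
minimisation problem for $n=2$, or of either problem for $n\ge3$.

\section{Bounds on General Asian Options}
\label{secgen}

We denote the coordinates of $\R^{2n}$ by $(a_1,z_1,\dots,a_n,z_n)$. We put $z_0:=x_0$
and $w_i:=(a_1,z_1,\dots,a_i,z_i)$, where $w_0$ is constant.

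\begin{definition}[Averaging Transport Plan]
Let $W$ be a random vector and let $A,Z$ be integrable random variables. We call
$(W,A,Z)$ \emph{dispersed} if
\begin{equation}\label{disp}
E[Z-A\mid W]=0\quad\text{and}\quad E[(Z-A)\1_{A>k}\mid W]\ge0\ \text{ for every }k\in\R.
\end{equation}
A probability measure $\pi$ on $\R^{2n}$ is an \emph{averaging transport plan} if under
$\pi$, for every $i$,
\[
z_i\sim\mu_i,\qquad E[z_i\mid w_{i-1}]=z_{i-1},\qquad(w_{i-1},a_i,z_i)\text{ is dispersed.}
\]
The set of these plans is denoted by $\cA=\cA(\mu_1,\dots,\mu_n)$.
\end{definition}

\begin{definition}[Two-Jump Model]
A model is a \emph{two-jump model} if for every $i$ there is a random vector
$R_i=(Y_i,\Theta_i,Z_i^-,Z_i^+)$, measurable with respect to $\cF_t$ for all $t>t_{i-1}$,
such that $\Theta_i\in(0,1]$, $Z_i\in\{Z_i^-,Z_i^+\}$ and
\begin{equation}\label{twojump}
X_t=\begin{cases}Y_i,&t_{i-1}<t<\sigma_i,\\ Z_i,&\sigma_i\le t\le t_i,\end{cases}
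\qquad\text{where }\sigma_i:=t_{i-1}+\Theta_i\tau_i.
\end{equation}
\end{definition}

Such a model jumps at the start of each period. It then announces the date and the two
possible outcomes of its only other move in this period. Our main result is the following.

\begin{theorem}\label{mainthm}
For a probability measure $\pi$ on $\R^{2n}$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\pi$ is the law of $\xi$ in some model.
\item $\pi\in\cA$.
\item $\pi$ is the law of $\xi$ in some two-jump model.
\item $\pi$ is a weak limit of laws of $\xi$ in models with continuous paths.
\end{enumerate}
\end{theorem}

Taking $n=1$ and changing the value of the process at time $0$ gives the statement
announced in the introduction.

\begin{corollary}\label{onecor}
An integrable pair $(A,Z)$ has the law of $(\int_0^1X_t\,dt,X_1)$ for some c\`adl\`ag
martingale $X$, possibly with random $X_0$, if and only if $E[Z-A]=0$ and
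$E[(Z-A)\1_{A>k}]\ge0$ for all $k$. In this case $X$ can be chosen to be constant apart
from at most one jump.
\end{corollary}

We make a few comments before turning to the proof. The theorem is a statement about
laws. So for every Borel payoff whose expectations exist, $\overline D$ and
$\underline D$ are the extreme values of $\int\Phi\,d\pi$ over $\cA$, and two-jump models
suffice to compute them. This remains true if further quotes of Asian options are added
as constraints.

For $n=1$ the first marginals of the plans in $\cA$ are exactly the laws
$\nu\preceq\mu_1$. The problem of \cite{CoKa17} with payoff $F(\bar A)$ thus has the value
$\sup_{\nu\preceq\mu_1}\int F\,d\nu$. This special case needs only Jensen's inequality and
Strassen's theorem. The joint law is needed as soon as the payoff involves the terminal
price or a second marginal is given.

Without conditioning, \eqref{disp} is the \emph{barycentre dispersion assumption}, which
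Wiesel \cite{Wi23} introduced in order to rearrange a coupling into a martingale coupling.
Corollary \ref{onecor} gives this assumption a probabilistic meaning. The pairing of mass
in Lemma \ref{splitlem} below is a variant of the one which Jourdain and Margheriti
\cite{JoMa21} use for such rearrangements. The necessity of \eqref{disp} is in essence the
computation which shows that running averages of martingales increase in convex order,
see \cite{CaEwXi08} and \cite[Chapter 1]{HiPrRoYo11}.

\subsection{A Pathwise Identity}

We call $g(w,a)$ a \emph{multiplier} if it is bounded and continuous, and continuously
differentiable in $a$ with a bounded non-negative derivative. If $\chi$ is convex and
$C^2$ with bounded first and second derivatives, then $\chi'$ is a multiplier and
\begin{equation}\label{tangent}
\chi(a)\le\chi(z)-\chi'(a)(z-a).
\end{equation}
Let $C_{\mathrm{lin}}$ be the space of continuous functions on $\R^{2n}$ of at most
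linear growth.

\begin{lemma}\label{testlem}
For integrable $A$ and $Z$, the triple $(W,A,Z)$ is dispersed if and only if
$E[g(W,A)(Z-A)]\ge0$ for all multipliers $g$. In this case $A\preceq Z$. The set $\cA$ is
non-empty and weakly compact, and $\pi\mapsto\int\Phi\,d\pi$ is continuous on $\cA$ for
every $\Phi\in C_{\mathrm{lin}}$.
\end{lemma}

\begin{proof}
For a dispersed triple, write
$g(w,a)=g(w,-\infty)+\int\partial_ag(w,k)\1_{a>k}\,dk$ and use Fubini's theorem. For the
converse, test with $\pm f(w)$ and with $f(w)\gamma(a)$, where $f\ge0$ is bounded and
continuous and $\gamma$ is a smooth non-decreasing approximation of $\1_{a>k}$. The
relation $A\preceq Z$ follows from \eqref{tangent} by approximation.

In particular every coordinate is dominated by $\mu_n$ in convex order under every
$\pi\in\cA$. The coordinates are therefore uniformly integrable over $\cA$. This gives
tightness, and convergence of the integrals of functions in $C_{\mathrm{lin}}$ along weakly
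convergent sequences from $\cA$. All constraints can be tested with such functions, so
$\cA$ is closed. Finally, $\cA$ contains the law of $(M_1,M_1,\dots,M_n,M_n)$ for every
martingale $M$ with marginals $\mu_i$.
\end{proof}

\begin{lemma}\label{pathlem}
Let $x:[0,1]\to\R$ be bounded and measurable and let $g\in C^1(\R)$. Put
$m_t:=\frac1t\int_0^tx_s\,ds$ and $H_t:=t\,g(m_t)$, with $H_0:=0$. Then $H$ is Lipschitz
and
\begin{equation}\label{pathid}
g(m_1)(x_1-m_1)=\int_0^1H_t'\,(x_1-x_t)\,dt+\int_0^1g'(m_t)(x_t-m_t)^2\,dt.
\end{equation}
For continuous $x$ the first integral is the Riemann--Stieltjes integral
$\int_0^1H_t\,dx_t$.
\end{lemma}

\begin{proof}
For almost every $t$ we have $tm_t'=x_t-m_t$. Hence $H_t'=g(m_t)+g'(m_t)(x_t-m_t)$, which
is bounded, and
\[
(H_tm_t)'=H_t'm_t+g(m_t)(x_t-m_t)=H_t'x_t-g'(m_t)(x_t-m_t)^2.
\]
Integrate this over $(0,1]$ and subtract the result from $g(m_1)x_1=\int_0^1H_t'x_1\,dt$.
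The last assertion is integration by parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm} (Necessity)]
We show that (i) implies (ii). The conditions on the marginals and on the conditional
mean of $z_i$ are clear. Fix $i$ and a multiplier $g$, write $W$ for the first $2(i-1)$
entries of $\xi$, and rescale the $i$-th period to $[0,1]$.

Let $Z^N$ be $Z_i$ truncated at $\pm N$. Let $X^N$ be the c\`adl\`ag martingale with
terminal value $Z^N$ in the usual augmentation of the filtration, and let $A^N$ be its
average over the period. Apply Lemma \ref{pathlem} to the paths of $X^N$ and to
$g(W,\cdot)$. The process $H'$ is bounded and adapted, so
$E[H_t'(X^N_1-X^N_t)]=0$ for all $t$. Therefore
\[
E[g(W,A^N)(Z^N-A^N)]\ge0.
\]
Each path satisfies $X_t=X_{t+}$ for all but countably many $t$, and
$X_{t+}=E[Z_i\mid\cF_{t+}]$ for $t<1$. Thus $E|A^N-A_i|\le E|Z^N-Z_i|\to0$. Passing to the
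limit, Lemma \ref{testlem} shows that $(W,A_i,Z_i)$ is dispersed.

As $\cA$ is closed, it follows that (iv) implies (ii) as well.
\end{proof}

\subsection{Decomposition into Binomial Pieces}

The converse rests on the next lemma. It splits a dispersed triple into laws with at most
two atoms, and shows that each of these comes from a single jump at a suitable time.

\begin{lemma}[Splitting Lemma]\label{splitlem}
Every dispersed triple $(W,A,Z)$ has a copy in law, again denoted by $(W,A,Z)$, which is
defined together with a random vector $R=(Y,\Theta,Z^-,Z^+)$ such that $\Theta\in(0,1]$,
$Z^-\le Y\le Z^+$ and
\[
Z\in\{Z^-,Z^+\},\qquad E[Z\mid W,R]=Y,\qquad A=\Theta Y+(1-\Theta)Z.
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the law of $(W,A,Z)$ and consider the finite measures
\[
\rho^-:=(a-z)_+\,\rho,\qquad\rho^+:=(z-a)_+\,\rho.
\]
By the first part of \eqref{disp} they have the same $w$-marginal $\kappa$. Let
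$\rho^\pm_w$ be their disintegrations with respect to $\kappa$. By the second part, for
$\kappa$-almost every $w$ we have $\rho^-_w(a>k)\le\rho^+_w(a>k)$ for all rational $k$,
and hence for all $k$.

Given $w$, couple the $a$-marginals of $\rho^-_w$ and $\rho^+_w$ through their quantile
functions, which are jointly measurable. Then draw the two $z$-coordinates from their
conditional laws. This yields a finite measure $\gamma$ on tuples $(w,a^-,z^-,a^+,z^+)$
under which $(w,a^\pm,z^\pm)$ has distribution $\rho^\pm$ and
\[
z^-<a^-\le a^+<z^+\qquad\gamma\text{-a.e.}
\]
With $d^-:=a^--z^-$ and $d^+:=z^+-a^+$ we obtain
\begin{equation}\label{mixture}
\rho=\rho|_{\{a=z\}}+\int\beta\,\Big(\frac1{d^-}+\frac1{d^+}\Big)\,d\gamma,\qquad
\beta:=\frac{d^+\delta_{(w,a^-,z^-)}+d^-\delta_{(w,a^+,z^+)}}{d^-+d^+}.
\end{equation}
This represents $\rho$ as a mixture of point masses with $a=z$ and of the two-point laws
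$\beta$.

Under $\beta$ the coordinates $a$ and $z$ have the same mean, which we call $y$. Put
\[
\theta:=\frac{d^-+d^+}{z^+-z^-}\in(0,1].
\]
Then $a^+-a^-=(1-\theta)(z^+-z^-)$. So $a-(1-\theta)z$ is constant under $\beta$, and
taking means shows that the constant is $\theta y$. To a point mass with $a=z$ we assign
$y=z^-=z^+=z$ and $\theta=1$. Now draw a component of the mixture \eqref{mixture}, let
$R$ be its parameter vector $(y,\theta,z^-,z^+)$, and draw $(W,A,Z)$ from this component.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm} (Sufficiency)]
Let $\pi\in\cA$. For each $i$, apply Lemma \ref{splitlem} to $(w_{i-1},a_i,z_i)$ and let
$K_i(w,\cdot)$ be the conditional law of $(R,Z)$ given $W=w$. We construct
$(R_i,Z_i)$ recursively, with $Z_0:=x_0$. Write $\mathcal G_i:=\sigma(R_j,Z_j:j\le i)$.
Conditionally on $\mathcal G_{i-1}$, draw $(R_i,Z_i)$ from
$K_i((A_1,Z_1,\dots,A_{i-1},Z_{i-1}),\cdot)$ and put
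$A_i:=\Theta_iY_i+(1-\Theta_i)Z_i$. By induction $(A_1,Z_1,\dots,A_n,Z_n)$ has law $\pi$,
and
\[
E[Z_i\mid\mathcal G_{i-1},R_i]=Y_i,\qquad E[Z_i\mid\mathcal G_{i-1}]=Z_{i-1}.
\]
Define $X$ by $X_0:=x_0$ and \eqref{twojump}. Let $\cF_0$ be trivial, and for
$t\in(t_{i-1},t_i]$ let $\cF_t$ be generated by $\mathcal G_{i-1}$, $R_i$ and
$Z_i\1_{\sigma_i\le t}$. Since $\sigma_i$ is a function of $R_i$, we have
$X_t=E[Z_i\mid\cF_t]=E[Z_n\mid\cF_t]$. Hence $X$ is a two-jump model, and its average over
the $i$-th period is $A_i$. So (ii) implies (iii), and (iii) trivially implies (i).

It remains to derive (iv) from (iii). We use an interpolation argument as in
\cite[Lemma 5.1]{St14}. Let $X$ be a two-jump model and let $0=s_0<\dots<s_N=T$ be a grid
of mesh $\delta$ which contains the maturities. Take a Brownian motion and build a copy
$(M_j)$ of $(X_{s_j})$ by successive conditional quantile transforms, using the Brownian
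increment over $[s_{j-1},s_j]$ in step $j$. The conditional expectations of $M_N$ in the
Brownian filtration form a continuous model $\tilde X$ with $\tilde X_{s_j}=M_j$.

For a martingale we have $E|X_t-X_{s_{j-1}}|\le E|X_{s_j}-X_{s_{j-1}}|$ whenever
$t\in[s_{j-1},s_j]$. So for both $X$ and $\tilde X$, the $L^1$-distance between
$\tau_iA_i$ and its left Riemann sum is at most
\[
\delta\sum_{j=1}^NE|X_{s_j}-X_{s_{j-1}}|\le
\delta\sum_{l=1}^nE\big[|Y_l-Z_{l-1}|+|Z_l-Y_l|\big].
\]
The Riemann sums and the values at the maturities have the same joint law in both models.
Letting $\delta\to0$ gives (iv).
\end{proof}

\subsection{Strong Duality}

The static description of the models has a counterpart for hedges. Let
$\mathcal H(\Phi)$ be the set of families $(\psi_i,h_i,g_i)_{i\le n}$, with $\psi_i$
Lipschitz, $h_i$ bounded and continuous and $g_i$ a multiplier, such that on $\R^{2n}$
\begin{equation}\label{hedge}
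\Phi\le\sum_{i=1}^n\Big(\psi_i(z_i)+h_i(w_{i-1})(z_i-z_{i-1})
-g_i(w_{i-1},a_i)(z_i-a_i)\Big).
\end{equation}
Such a family describes a semi-static portfolio. We buy the European claims
$\psi_i(X_{t_i})$, and at time $t\in(t_{i-1},t_i]$ we hold
\[
h_i(w_{i-1})-\frac{t-t_{i-1}}{\tau_i}\;
g_i\Big(w_{i-1},\frac1{t-t_{i-1}}\int_{t_{i-1}}^tX_s\,ds\Big)
\]
units of the stock, where $w_{i-1}$ is read off the observed path. This strategy has
bounded variation. By \eqref{pathid} the portfolio superhedges $\Phi(\xi)$ along every
continuous path. No other hedges are needed.

\begin{theorem}\label{dualthm}
For $\Phi\in C_{\mathrm{lin}}$ we have
\[
\overline D=\max_{\pi\in\cA}\int\Phi\,d\pi
=\inf_{\mathcal H(\Phi)}\sum_{i=1}^n\int\psi_i\,d\mu_i,
\]
and the supremum over models with continuous paths has the same value. Passing to $-\Phi$
gives the corresponding statement for $\underline D$.
\end{theorem}

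\begin{proof}
In view of Theorem \ref{mainthm} and Lemma \ref{testlem}, only the second equality needs
proof. Call the infimum $p(\Phi)$. Integrating \eqref{hedge} gives
$p(\Phi)\ge\int\Phi\,d\pi$ for all $\pi\in\cA$. Inequality \eqref{tangent} with
$\chi(x)=\sqrt{1+x^2}$ shows that $p(\Phi)<\infty$. So $p$ is a finite sublinear
functional on $C_{\mathrm{lin}}$. By the Hahn--Banach theorem there is a linear functional
$L\le p$ with $L(\Phi)=p(\Phi)$ for the given $\Phi$. From $L\le p$ we see that $L$ is
positive and that
\begin{equation}\label{Lprop}
\begin{gathered}
L(\psi(z_i))=\int\psi\,d\mu_i,\qquad L\big(h(w_{i-1})(z_i-z_{i-1})\big)=0,\\
L\big(g(w_{i-1},a_i)(z_i-a_i)\big)\ge0
\end{gathered}
\end{equation}
for all $\psi,h,g$ of the types allowed in \eqref{hedge}.

For $r\ge1$ let $\chi_r$ be a smooth convex mollification with
$(|x|-r)_+\le\chi_r(x)\le(|x|-r+1)_+$, and put
$\Gamma_r:=\sum_i(\chi_r(a_i)+\chi_r(z_i))$. By \eqref{tangent} and \eqref{Lprop},
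\[
L(\Gamma_r)\le2\sum_i\int\chi_r\,d\mu_i\longrightarrow0\qquad(r\to\infty).
\]
Suppose that $f_k\downarrow0$ pointwise in $C_{\mathrm{lin}}$. There is a constant $c$,
independent of $r$, such that $f_1\le c\,\Gamma_r$ outside $[-2r,2r]^{2n}$. On this cube
$f_k\to0$ uniformly by Dini's theorem. Hence $\lim_kL(f_k)\le cL(\Gamma_r)$ for every $r$,
so $L(f_k)\to0$. By the Daniell--Stone theorem $L$ is integration against a probability
measure $\pi$. Now \eqref{Lprop} says that $\pi\in\cA$, and $\int\Phi\,d\pi=p(\Phi)$.
\end{proof}

\section{Bounds on Convex Asian Options}
\label{secconv}

From now on the payoff is $\phi(\bar A)$, where $\phi:\R\to\R$ is convex and
$\int\phi\,d\mu_n<\infty$. In every model $\bar A\preceq\mu_n$, by Lemma \ref{testlem} and
Jensen's inequality. Integration of $\phi$ is weakly continuous on the set of laws
$\nu\preceq\mu_n$ \cite[Lemma 5.2]{St14}. So by Theorem \ref{mainthm} both bounds are
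attained, and they do not change if we admit only continuous paths. We now ask at which
times the optimal models jump.

\subsection{The Maximising Model}

\begin{theorem}\label{maxthm}
For every model there is a martingale $(M_1,\dots,M_n)$ with $M_i\sim\mu_i$ such that
$\bar A\preceq\sum_i\lambda_iM_i$. Consequently
\begin{equation}\label{maxval}
\overline D=\max_{Q\in\cM(\mu_1,\dots,\mu_n)}\int\phi\Big(\sum_{i=1}^n\lambda_iz_i\Big)\,dQ,
\end{equation}
and $\overline D$ is attained by a model which is constant on each period $(t_{i-1},t_i]$.
\end{theorem}

\begin{corollary}[Conjecture 5.4 of \cite{St14}]
Let $X$ be a martingale with $X_{t_1}\sim\mu$ and $X_T\sim\nu$, and let $0\le t\le t_1<T$.
Then there is $Q\in\cM(\mu,\nu)$ such that, for all convex $\phi$ at once,
\[
E[\phi(t_1X_t+(T-t_1)X_T)]\le\int\phi(t_1x+(T-t_1)y)\,dQ(x,y).
\]
\end{corollary}

\begin{proof}
The law of $(X_t,X_{t_1},X_T,X_T)$ lies in $\cA(\mu,\nu)$. Apply Theorems \ref{mainthm}
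and \ref{maxthm}.
\end{proof}

The theorem does not claim that one can take $M_i=X_{t_i}$. The dependence between all the
maturities may have to be changed, and we handle this on the dual side. The point is that
the value functions of a discrete time hedge stay in the following class.

For $D\subseteq\R$ we call $F:\R\times D\to\R$ \emph{admissible} if the functions
$F(\cdot,z)$ are convex with a common Lipschitz constant and $F$ is supermodular. The
latter means that $F(s',z)-F(s,z)$ is non-decreasing in $z$ whenever $s<s'$. Adding a
function of $z$ preserves admissibility.

\begin{lemma}\label{earlylem}
Let $(W,A,Z)$ be dispersed, with $Z$ taking values in an interval $D$. Let $S$ be an
integrable function of $W$ and let $\lambda>0$. If $F:\R\times D\to\R$ is admissible,
continuous and of linear growth, then
\[
E[F(S+\lambda A,Z)]\le E[F(S+\lambda Z,Z)].
\]
\end{lemma}

\begin{proof}
By \eqref{mixture} it suffices to treat a two-point law $\beta$, under which $S$ is
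constant. Write $f(a,z):=F(S+\lambda a,z)$. After multiplication by $1/d^-+1/d^+$ the
claim becomes
\[
\frac{f(a^-,z^-)-f(z^-,z^-)}{a^--z^-}\le\frac{f(z^+,z^+)-f(a^+,z^+)}{z^+-a^+}.
\]
By supermodularity the left side is at most the slope of $f(\cdot,z^+)$ over $[z^-,a^-]$.
By convexity this is at most its slope over $[a^+,z^+]$.
\end{proof}

The next lemma follows Topkis' principle that supermodularity survives partial
optimisation \cite{To78}, applied once to a supremum and once to an infimum.

\begin{lemma}\label{envlem}
Let $D$ be $\R$ or a finite set, let $F:\R\times D\to\R$ be admissible and let
$\lambda>0$. Suppose that for some $s$ the function $z\mapsto F(s+\lambda z,z)$ has an
affine majorant on $D$. For every $s$, let $V(s,\cdot)$ be the concave envelope of this
function on the convex hull of $D$. Then $V$ is finite and admissible.
\end{lemma}

\begin{proof}
Put $f(s,z):=F(s+\lambda z,z)$. For $s<s'$ and $z<z'$, convexity and then supermodularity
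of $F$ give
\[
f(s',z)-f(s,z)\le F(s'+\lambda z',z)-F(s+\lambda z',z)\le f(s',z')-f(s,z').
\]
So $f$ is admissible. By the Lipschitz property $f(s,\cdot)$ has an affine majorant for
every $s$, and $V$ is finite. The number $V(s,x)$ is the supremum of $\int f(s,z)\,d\eta(z)$
over the finitely supported laws $\eta$ on $D$ with mean $x$. Hence $V$ is convex and
uniformly Lipschitz in $s$. As $V(s,\cdot)$ has a supergradient at every point, we also
have
\[
V(s,x)=\inf_{h\in\R}\big(hx+G(s,h)\big),\qquad G(s,h):=\sup_{z\in D}\big(f(s,z)-hz\big).
\]

Fix $s<s'$. We first claim that
\begin{equation}\label{Gsub}
G(s,h)+G(s',h')\le G(s,h')+G(s',h)\qquad\text{for }h<h'.
\end{equation}
Take $z,z'\in D$ and consider $f(s,z)-hz+f(s',z')-h'z'$. If $z\le z'$, it is at most
$(f(s,z)-h'z)+(f(s',z')-hz')$. If $z>z'$, it is at most $(f(s,z')-h'z')+(f(s',z)-hz)$ by
supermodularity. This proves \eqref{Gsub}.

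Now let $x<x'$, take any $h,h'$ and put $c:=hx+G(s,h)+h'x'+G(s',h')$. If $h\le h'$, then
\[
c\ge\big(hx'+G(s,h)\big)+\big(h'x+G(s',h')\big).
\]
If $h>h'$, then \eqref{Gsub} gives
\[
c\ge\big(h'x'+G(s,h')\big)+\big(hx+G(s',h)\big).
\]
In both cases $c\ge V(s,x')+V(s',x)$. Taking the infimum over $h$ and $h'$ shows that $V$
is supermodular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{maxthm}]
First let $\phi$ be convex and Lipschitz. Denote the right side of \eqref{maxval} by
$d(\phi)$ and fix $\varepsilon>0$. The laws of $(z_1,\dots,z_n)$ under the plans in $\cA$
form exactly the set $\cM(\mu_1,\dots,\mu_n)$. We apply Theorem \ref{dualthm} to the payoff
$\phi(\sum_i\lambda_iz_i)$ and put $a_i=z_i$ in \eqref{hedge}. This recovers the discrete
time duality of \cite{BeHLPe13}: there are Lipschitz functions $\psi_i$ and functions
$h_i=h_i(z_1,\dots,z_{i-1})$ with $\sum_i\int\psi_i\,d\mu_i\le d(\phi)+\varepsilon$ and
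\[
\phi\Big(\sum_{i=1}^n\lambda_iz_i\Big)\le\sum_{i=1}^n\big(\psi_i(z_i)+h_i\cdot(z_i-z_{i-1})\big).
\]

We form iterated concave envelopes, in the manner of \cite{BeNu14}. Let
$V_n(s,x):=\phi(s)$. Given $V_i$, put $F_i(s,z):=V_i(s,z)-\psi_i(z)$ and let
$V_{i-1}(s,\cdot)$ be the concave envelope of $z\mapsto F_i(s+\lambda_iz,z)$. We claim that
$V_i$ is admissible and that, for all $z_1,\dots,z_i$,
\begin{equation}\label{induct}
V_i\Big(\sum_{j\le i}\lambda_jz_j,\,z_i\Big)\le
\sum_{j\le i}\big(\psi_j(z_j)+h_j\cdot(z_j-z_{j-1})\big).
\end{equation}
This holds for $i=n$. If it holds for $i$, then \eqref{induct} provides an affine majorant
of $z\mapsto F_i(s+\lambda_iz,z)$ for $s=\sum_{j<i}\lambda_jz_j$. So $V_{i-1}$ is admissible
by Lemma \ref{envlem}, and evaluating the majorant at $z_{i-1}$ gives \eqref{induct} for
$i-1$. In the end we obtain $V_0(0,x_0)\le0$.

Each $V_i$ is uniformly Lipschitz in $s$ and concave in $x$, and
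$V_{i-1}(s,x)\ge F_i(s+\lambda_ix,x)$. By backward induction all these functions are
therefore continuous and of linear growth.

Now take any model and put $S_i:=\sum_{j\le i}\lambda_jA_j$. We use Theorem \ref{mainthm}
with Lemma \ref{earlylem}, then the definition of $V_{i-1}$, and finally Jensen's
inequality:
\begin{equation}\label{chain}
\begin{aligned}
E[V_i(S_i,Z_i)]-\int\psi_i\,d\mu_i&=E[F_i(S_{i-1}+\lambda_iA_i,Z_i)]\\
&\le E[F_i(S_{i-1}+\lambda_iZ_i,Z_i)]\\
&\le E[V_{i-1}(S_{i-1},Z_i)]\le E[V_{i-1}(S_{i-1},Z_{i-1})].
\end{aligned}
\end{equation}
Summing over $i$ and letting $\varepsilon\to0$ yields $E[\phi(\bar A)]\le d(\phi)$.

Next we find one martingale law which works for all $\phi$. For convex Lipschitz $\phi$
the function
\[
\ell_\phi(Q):=\int\phi\Big(\sum_i\lambda_iz_i\Big)\,dQ-E[\phi(\bar A)]
\]
is affine and continuous on the compact convex set $\cM(\mu_1,\dots,\mu_n)$. Given
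$\phi_1,\dots,\phi_m$, we have just shown that every convex combination of the
$\ell_{\phi_k}$ has a non-negative maximum. By the minimax theorem some $Q$ satisfies
$\ell_{\phi_k}(Q)\ge0$ for all $k\le m$. By compactness some $Q$ satisfies
$\ell_\phi(Q)\ge0$ for all convex Lipschitz $\phi$. If $M$ has law $Q$, then
$\bar A\preceq\sum_i\lambda_iM_i$.

This gives ``$\le$'' in \eqref{maxval} for general $\phi$. The converse holds because every
martingale $M$ with marginals $\mu_i$ defines a model by $X_t:=M_i$ on $(t_{i-1},t_i]$.
\end{proof}

\begin{remark}
Theorem \ref{maxthm} also covers weighted and discretely monitored averages. Let $\omega$
be a probability measure on $(0,T]$ with $\omega((t_{i-1},t_i])>0$ for all $i$. Changing
time in each period by the quantile function of $\omega$ turns $\int X_t\,d\omega(t)$ into
the ordinary average of a model whose periods have lengths $\omega((t_{i-1},t_i])$. So
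\eqref{maxval} is the sharp upper bound with these numbers in place of the $\lambda_i$.
\end{remark}

The same proof handles a market with finitely many strikes. The next result extends the
Asian case of \cite[Theorem 4.9]{BaSc19}, for a common set of strikes, from two dates to
$n$ maturities and continuous averaging. The sharp upper bound is then a finite linear
program.

\begin{corollary}
Let $D=\{k_0<\dots<k_m\}$ and suppose that $\mu_n$ is concentrated on $[k_0,k_m]$. Let
$\mu_i^*$ be the law on $D$ which has the same call prices as $\mu_i$ at the strikes in
$D$. Then
\[
\overline D\le\max_{Q\in\cM(\mu_1^*,\dots,\mu_n^*)}\int\phi\Big(\sum_i\lambda_iz_i\Big)\,dQ.
\]
Hence the right side is the largest price over all martingales with values in $[k_0,k_m]$
which match these finitely many call prices.
\end{corollary}

\begin{proof}
The call price function of $\mu_i^*$ interpolates that of $\mu_i$ linearly, so the
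$\mu_i^*$ are in convex order. We may assume that $\phi$ is Lipschitz. Choose $\psi_i,h_i$
as in the previous proof, but for the marginals $\mu_i^*$. Replace $\psi_i$ by its linear
interpolation between the strikes, so that $\int\psi_i\,d\mu_i=\int\psi_i\,d\mu_i^*$, and
take all concave envelopes over the finite set $D$. As before $V_0(0,x_0)\le0$. The $F_i$
are admissible on $\R\times[k_0,k_m]$, and they are affine in $z$ between neighbouring
strikes.

Using independent randomness, round $Z_i$ to a neighbouring strike $Z_i^*$ in such a way
that $E[Z_i^*\mid\xi]=Z_i$. Replacing $Z_i$ by $Z_i^*$ preserves the dispersion property,
the conditional mean $Z_{i-1}$ and the value of $E[F_i(S_i,Z_i)]$. So \eqref{chain} holds
with $Z_i^*$ in place of $Z_i$ in the intermediate terms, and we conclude as before.
\end{proof}

\subsection{The Minimising Model for Two Marginals}

The counterexample in \cite{St14} lowers the price by a preliminary jump at the start of
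the first period. We now show that models of this form always attain the minimum.

\begin{theorem}\label{minthm}
Let $n=2$. For every model there is a two-step martingale $(Y,Z)$ with $Z\sim\mu_1$ such
that $\lambda_1Y+\lambda_2Z\preceq\bar A$. Consequently
\begin{equation}\label{minval}
\underline D=\min\big\{E[\phi(\lambda_1Y+\lambda_2Z)]:\ Z\sim\mu_1,\ E[Z\mid Y]=Y\big\},
\end{equation}
and $\underline D$ is attained by a model which equals $Y$ on $(0,t_1)$ and $Z$ on
$[t_1,T)$.

For the call $\phi(x)=(x-K)_+$ we have
\begin{equation}\label{callval}
\underline D=\int(z-K)_+\,d\mu_1(z)-\inf_f\int f\,d\mu_1.
\end{equation}
Here $f$ ranges over the Borel functions $f:\R\to[0,\infty]$ such that, for all $u<K<v$ and
$0<p<1$,
\begin{equation}\label{fcond}
pf(u)+(1-p)f(v)\ge\min\big\{p(K-u),\ (1-p)(v-K),\ \lambda_1p(1-p)(v-u)\big\}.
\end{equation}
\end{theorem}

\begin{proof}
As observed in \cite{St14}, Jensen's inequality gives
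$\lambda_1A_1+\lambda_2Z_1\preceq\bar A$. Apply Lemma \ref{splitlem} to $(A_1,Z_1)$, with
constant $W$. Then $A_1\in[Z^-,Z^+]$, so we can draw $\tilde Z\in\{Z^-,Z^+\}$ with
$E[\tilde Z\mid R,A_1]=A_1$. Given $R$, the variables $\tilde Z$ and $Z_1$ take the same two
values and have the same mean, so they have the same law. Thus $(A_1,\tilde Z)$ is a
two-step martingale with $\tilde Z\sim\mu_1$.

Given $R$, the pairs $(A_1,Z_1)$ and $(A_1,\tilde Z)$ are couplings of the same two laws,
and the first one is comonotone. The second arises from it by moving equal masses from
$(a^-,z^-)$ and $(a^+,z^+)$ to $(a^-,z^+)$ and $(a^+,z^-)$. For every convex $\chi$ the
function $\chi(\lambda_1a+\lambda_2z)$ is supermodular, so this move does not increase its
integral. Hence
\begin{equation}\label{uncross}
\lambda_1A_1+\lambda_2\tilde Z\preceq\lambda_1A_1+\lambda_2Z_1,
\end{equation}
which proves the first assertion. Conversely, each pair $(Y,Z)$ in \eqref{minval} defines
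a model of the stated form, with a final jump at $T$ along a martingale coupling of $\mu_1$
and $\mu_2$. This proves \eqref{minval}.

We turn to the call. Suppose first that $Z$ takes the values $u\le v$ with probabilities
$p$ and $1-p$, and that $Y$ is the constant $y=E[Z]$. Consider the saving
\[
\Delta:=E[(Z-K)_+]-E[(\lambda_1y+\lambda_2Z-K)_+].
\]
It vanishes unless $u<K<v$. In that case the second expectation equals
\[
\max\big\{y-K,\ 0,\ (1-p)\big(v-K-\lambda_1p(v-u)\big)\big\},
\]
so $\Delta$ is the right side of \eqref{fcond}. The conditions on $f$ therefore say that
$E[f(Z)]\ge\Delta$ for all such binomial pairs. Every two-step martingale is a mixture of
binomial pairs, by \eqref{mixture} applied to $(Y,Y,Z)$. This gives ``$\ge$'' in
\eqref{callval}.

By \eqref{uncross} and \eqref{minval}, $\underline D$ is also the minimum of
$\int(\lambda_1a+\lambda_2z-K)_+\,d\pi$ over the one-period set $\cA(\mu_1)$. Given
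$\varepsilon>0$, Theorem \ref{dualthm} provides a Lipschitz function $\psi$ and a
multiplier $g$ with
\[
(\lambda_1a+\lambda_2z-K)_+\ge\psi(z)+g(a)(z-a),\qquad
\int\psi\,d\mu_1\ge\underline D-\varepsilon,
\]
where the term $h_1(z-x_0)$ has been absorbed into $\psi$. Put $f(z):=(z-K)_+-\psi(z)$.
Choosing $a=z$ shows that $f\ge0$. Choosing $a=y$ and averaging over $z\in\{u,v\}$ shows
that $E[f(Z)]\ge\Delta$. So $f$ satisfies \eqref{fcond}, which gives ``$\le$'' in
\eqref{callval}.
\end{proof}

Every feasible $f$ yields an explicit bound. For instance, let $q\le q'$ be the first two
terms of the minimum in \eqref{fcond}, in increasing order. The third is at most
$\lambda_1q'$, and $\min\{q,\lambda_1q'\}\le\lambda_1(q+q')/(1+\lambda_1)$. So
$f(z)=\lambda_1|z-K|/(1+\lambda_1)$ is feasible. At the money, this says that the Asian
call is worth at least $(T-t_1)/(T+t_1)$ times the European call with maturity $t_1$.

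\begin{example}
We solve \cite[Example 5.3]{St14}, where $t_1=1$, $T=2$ and $\mu_1$ is uniform on
$\{\pm1,\pm2\}$. Take $K=0$. Put $f(\pm1):=(\sqrt3-1)^2/2$, $f(\pm2):=1/2$ and $f:=\infty$
elsewhere. Then $(\sqrt{f(u)}+\sqrt{f(v)})^2\ge(v-u)/2$ for $u<0<v$. This implies
\eqref{fcond}, because $pb^2+(1-p)c^2\ge p(1-p)(b+c)^2$. Hence the call costs at least
\[
\frac34-\int f\,d\mu_1=\frac{\sqrt3-1}2.
\]
To attain this value, group the atom at $-1$ with mass $(\sqrt3-1)/4$ from the atom at
$2$, form a second group symmetrically, and leave the rest as a third group. Let $Y$ be the
mean of $Z$ in its group, so that $Y\in\{0,\pm(2-\sqrt3)\}$. Then
$E|Y+Z|=2(\sqrt3-1)$, which is four times the call price. The sharp lower bound for
$E|\int_0^2X_t\,dt|$ is therefore $2(\sqrt3-1)$, slightly below the value $41/28$ reached
in \cite{St14}.
\end{example}

\subsection{The Three Marginal Case}

In Theorems \ref{maxthm} and \ref{minthm} all jumps take place at the ends of the periods.
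For the lower bound with three marginals this fails, and no finite number of additional
dates repairs it. The random jump times of Theorem \ref{mainthm} are thus needed even for
an ordinary call.

Given a finite deterministic grid $0=s_0<\dots<s_N=T$ containing the maturities, we speak
of a \emph{step model} if the paths are constant on each interval $(s_{j-1},s_j)$.

\begin{theorem}\label{threethm}
There are compactly supported marginals $\mu_1\preceq\mu_2\preceq\mu_3$ and an Asian call
such that, for every finite grid, the least price over step models is strictly larger than
$\underline D$.
\end{theorem}

\begin{proof}
Let $t_i=i$ and $x_0=0$. Prices can be made positive afterwards by adding a constant. Let
$z=\pm2$ with equal probabilities. Let $a=-1$ on $\{z=-2\}$, and let $a$ be uniform on
$[0,2]$ given $z=2$. Given $(a,z)$, let $z'\in\{-6-a-z,\,12\}$ have mean $z$. We define
$\mu_1$ as the law of $z$ and $\mu_2=\mu_3$ as the law of $z'$. Then $\mu_2$ is concentrated
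on $[-10,-8]\cup\{-3,12\}$ and has no atoms in $[-10,-8]$.

The difference $z-a$ has mean zero and is negative only at the smallest value of $a$. So
the law of $(a,z,z,z',z',z')$ belongs to $\cA$. Under this plan the overall average
$(a+z+z')/3$ is at least $-2$. Hence the call $(\bar A+2)_+$ has $\underline D=2$, and the
minimising models are exactly those with $\bar A\ge-2$ almost surely. We claim that in
every minimising model
\begin{equation}\label{forced}
A_1=-1\text{ on }\{Z_1=-2\},\qquad P(A_1=c,\,Z_1=2)=0\text{ for all }c\in\R.
\end{equation}

\emph{Step 1.} Take a minimising model and put $B:=A_1+A_2$. We have $|A_1|\le2$ and
$A_2\le12$. As $\mu_2=\mu_3$, we have $A_3=Z_2$, and so $B\ge-6-Z_2$. On $\{B<-3\}$ this
forces $Z_2=12$. But Theorem \ref{mainthm} for the single period $[0,2]$ gives
$E[(Z_2-B/2)\1_{B<-3}]\le0$. Therefore $B\ge-3$ almost surely.

\emph{Step 2.} Consider the non-decreasing function $G(b):=(b+2)\1_{b\ge2}$. Then
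\begin{equation}\label{cert}
25=E[(12-Z_2)G(-6-Z_2)]\le E[(12-Z_2)G(B)]\le E[(12-A_2)G(B)].
\end{equation}
The first expectation depends only on $\mu_2$. It can be computed from $(a,z,z')$, where it
equals $E[(12-z)G(a+z)]=25$. The last inequality is Lemma \ref{testlem} for the second
period, since on bounded sets $G(a_1+a_2)$ is a bounded pointwise limit of multipliers.

\emph{Step 3.} We condition on $(A_1,Z_1)=(\alpha,\zeta)$ and estimate the conditional
expectation $J$ of $(12-A_2)G(B)=(12+\alpha-B)G(B)$. The conditional mean of $B$ is
$\alpha+\zeta$, so $\alpha+\zeta\ge-3$. Let $q$ be the conditional probability of
$\{B\ge2\}$. If $q>0$, let $m$ be the conditional mean of $B$ on this event. Then
\[
\max\{2,\alpha+\zeta\}\le m\le12+\alpha,\qquad q(m+3)\le\alpha+\zeta+3,
\]
where the last inequality uses Step 1. By Jensen's inequality,
\[
J\le q(12+\alpha-m)(m+2)\le(\alpha+\zeta+3)\,r(m),\qquad
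r(m):=\frac{(12+\alpha-m)(m+2)}{m+3}.
\]
For $m\ge2$ we have $r'(m)=-1+(15+\alpha)/(m+3)^2<0$. Hence
$J\le(\alpha+\zeta+3)\,r(\max\{2,\alpha+\zeta\})$, and this also holds if $q=0$. There are
three cases.
\begin{itemize}
\item $\zeta=-2$: Here $\alpha\ge-1$ and
$J\le\frac45(\alpha+1)(\alpha+10)\le10(\alpha+1)$. The last inequality is strict unless
$\alpha=-1$.
\item $\zeta=2$ and $-2\le\alpha<0$: Here $J\le\frac45(\alpha+5)(\alpha+10)<10(\alpha+4)$.
\item $\zeta=2$ and $\alpha\ge0$: Here $J\le10(\alpha+4)$. Equality requires $m=\alpha+2$,
$q=1$ and equality in Jensen's inequality, that is $B=\alpha+2$.
\end{itemize}
The final bounds in these cases have expectation $10E[A_1]+25=25$. So equality holds in
them almost surely, and also throughout \eqref{cert}.

It follows that $A_1=-1$ on $\{Z_1=-2\}$, and that $A_1\ge0$ and $B=A_1+2$ on $\{Z_1=2\}$.
On the latter event, equality in the first inequality of \eqref{cert} gives
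$Z_2\in\{12,-8-A_1\}$. The second value has positive conditional probability given
$(A_1,Z_1)$, because the conditional mean of $Z_2$ is $2$. An atom of $A_1$ on $\{Z_1=2\}$
would thus produce an atom of $\mu_2$ in $[-10,-8]$. This proves \eqref{forced}.

\emph{Step 4.} Suppose that a step model satisfies \eqref{forced}. Let $M_1,\dots,M_k$ be
its values on the grid intervals in $(0,1)$ and put $M_{k+1}:=Z_1$. This is a martingale in
$[-2,2]$. Since $A_1\ne Z_1$ with positive probability, there is a largest $j\le k$ with
$P(|M_j|<2)>0$. Then $M_{j+1}=\dots=M_{k+1}=Z_1$. So $A_1=S+cZ_1$ for a constant $c$ and a
function $S$ of $M_1,\dots,M_j$.

On $\{|M_j|<2\}$ both values of $Z_1$ have positive conditional probability given
$M_1,\dots,M_j$. The first part of \eqref{forced} gives $S=2c-1$ on this event. But then
$P(A_1=4c-1,\,Z_1=2)>0$, which contradicts the second part. So no step model is a
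minimiser.

Finally, a step model on a given grid is determined by its values at the grid points and
the midpoints. The possible laws of these finitely many bounded variables form a weakly
compact set. The least price over step models is therefore attained, and it is strictly
larger than $\underline D$.
\end{proof}

\end{document}
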